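# ERROR FEEDBACK ATTAINS THE HIGH-PRECISION BROADCAST RATE REGION OF EVERY ANALYTIC MAP AT GENERIC INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed MAX-VAR generalized canonical correlation analysis (GCCA) is one instance of a general task: several parties hold real data, and a server must evaluate a vector-valued analytic map of those data. Error feedback reduces the traffic in such tasks, but could another scheme do better? This work answers the question in the high-precision limit, for a fixed map and messages heard by all parties. For every real-analytic map and any number of parties, we determine how many bits each party must send per bit of output precision. The optimal region consists of the total weights of certain local coordinate systems. For inputs uniform on a box, a deterministic one-bit error feedback scheme succeeds with probability tending to one in the interior of the region. Outside the region, the success probability of every randomized interactive protocol tends to zero. No rank formula can describe the answer, since an explicit two-party map has optimal total rate 9/2. We also compute the region for MAX-VAR under eigengap and nondegeneracy assumptions.

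***Index Terms*—** Distributed GCCA, error feedback, communication complexity, rate region.

## 1. INTRODUCTION

MAX-VAR GCCA extracts a shared subspace from several views of the same entities. When the views are stored at different nodes, it can be computed by alternating optimization [1]. Shrestha and Fu [2] quantized this iteration using *error feedback* (EF), and observed that about 90% of the traffic could be removed. Their work raises two questions. What is the least traffic that any protocol needs? Does EF reach it because of the structure of MAX-VAR, or for a more general reason?

Earlier results give partial answers. Bit complexity has been studied for particular problems, e.g., convex minimization [3–5] and leading eigenvectors [6]. For general smooth functions, Abelson [7] bounded the number of *real-valued* messages from below by the rank of a mixed Hessian; see [8, 9] for developments. Luo and Tsitsiklis [10] showed that this bound can be far from tight. In harmonic analysis, related extremal problems have been solved for averages over curves [11] and for particular ranges of exponents [12, 13]. To our knowledge, the bit cost of a general analytic map has not been characterized, even for two parties.

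This work gives such a characterization when the map is fixed, the precision tends to infinity, and all parties hear all messages. It covers vector outputs, any number of parties, and the entire trade-off between their budgets. A null set of inputs is excluded. The optimal scheme is EF with a sign compressor, run in suitable curved coordinates. The main difficulty is the converse, because an arbitrary protocol may cut the input space into very irregular cells. We show that these cells can always be replaced by coordinate boxes, at no cost in rate.

## 2. PROBLEM STATEMENT

There are $I$ nodes and a server, which is party $0$. Party $i$ holds $x_i\in\mathbb R^{m_i}$, and $m_0=0$ is allowed. Let $F$ be a vector-valued real-analytic map on a connected open set $\Omega$ of inputs $x=(x_0,\dots,x_I)$. Vector norms are maximum norms.

In a *protocol*, the parties send bits that everyone hears, and the past bits determine who speaks next. Shared randomness and arbitrary Borel computations are allowed. The server outputs an estimate computed from $x_0$ and the messages. The protocol *succeeds* if the estimate is within $2^{-L}$ of $F(x)$.

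Fix a closed box of positive volume in $\Omega$, and draw $x$ uniformly from it. For $u\in[0,\infty)^{I+1}$, let $p_L(u)$ be the supremum of the success probability over protocols in which party $i$ always sends at most $u_iL$ bits. We seek its limit as $L\to\infty$.

For $I=1$, this is the usual two-party model, with uplink rate $u_1$ and downlink rate $u_0$. For $m_0=0$, it describes the uplink budgets of a star network with a free downlink, since the server can relay messages.

In MAX-VAR, node $i$ holds the range of a view $X_i\in\mathbb R^{J\times N_i}$, with orthogonal projector $P_i$. The output is $F=GG^\top$, where $G$ holds $K$ leading orthonormal eigenvectors of $\sum_iP_i$. This map is analytic wherever $\lambda_K>\lambda_{K+1}$.

## 3. PROPOSED APPROACH

### 3.1. CuteMaxVar's Framework in [2]

In `CuteMaxVar`, both ends of a link keep an estimate $\widehat M$ of a quantity $M$. They update it by $\widehat M\leftarrow\widehat M+\mathcal C(M-\widehat M)$, where $\mathcal C$ is a compressor; see also [3, 14]. We keep this mechanism. What remains to be chosen is the coordinate system for the residual, and how long each coordinate is refined.

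### 3.2. Proposed: Weighted Coordinates

**Definition 1.** A *weighting* at $z\in\Omega$ consists of analytic local diffeomorphisms $\varphi_i:(\mathbb R^{m_i},0)\to(\mathbb R^{m_i},z_i)$ and weights $w_{ij}>0$ with the following property. Every monomial $\prod s_{ij}^{\alpha_{ij}}$ that occurs in the Taylor series of
$$E(s)=F\big(\varphi_0(s_0),\dots,\varphi_I(s_I)\big)-F\big(\varphi_0(s_0),z_1,\dots,z_I\big)\tag{1}$$
has weighted degree $\sum\alpha_{ij}w_{ij}\ge1$. The *cost* of the weighting is the vector $(\sum_jw_{ij})_{i=0}^I$. Let $\mathcal W(z)$ be the closure of the set of vectors that dominate some cost coordinatewise.

Equivalently, $E(s)=O(\epsilon)$ on the boxes $|s_{ij}|\le\epsilon^{w_{ij}}$ as $\epsilon\to0$.

Consider all polynomials with rational coefficients in the coordinates, the components of $F$, and their partial derivatives. Call $x^\star$ *generic* if every such polynomial that vanishes at $x^\star$ vanishes on all of $\Omega$. Almost every point is generic. Appendix A.1 shows that a weighting at a generic point yields weightings $\varphi_i(\cdot;z)$ at all nearby $z$, analytic in $z$ and with the same weights.

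### 3.3. Choice of Compressor

We use signs on a public schedule. Let $\omega_r=L^{-1}(1/2+\mu)^r$ and $\mu=2C_1/L$, where $C_1$ is the constant in (3) below.

**Algorithm 1: Weighted EF**

1. Each party announces its input to precision $c/L$, for a small constant $c$. This gives a public estimate $z$.
2. For $r=0,\dots,\max_{ij}\lceil w_{ij}L\rceil-1$:
   - Party $i$ computes its residual $s_i$ from $\varphi_i(s_i;z)=x_i$.
   - It sends the sign of $s_{ij}$ for each $j$ with $r<\lceil w_{ij}L\rceil$.
   - Everyone sets $c_{ij}=\pm\omega_r/2$ according to the signs sent, and $c_{ij}=0$ for the other coordinates.
   - Everyone updates $z\leftarrow(\varphi_i(c_i;z))_{i=0}^I$.
3. The server outputs $F(x_0,z_1,\dots,z_I)$.

### 3.4. Optimality Analysis

**Theorem 1.** *Let $F$ be real-analytic on a connected open set, and consider the model of Sec. 2.*

*(a) The set $\mathcal W(x^\star)$ is the same convex set $\mathcal W$ for all generic $x^\star$.*

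*(b) Take a weighting of cost $u$ at a generic point. For all large $L$, Algorithm 1 succeeds on every input in a fixed neighborhood of that point, and party $i$ sends $u_iL+O(\log L)$ bits.*

*(c) On every closed box of positive volume in $\Omega$,*
$$\lim_{L\to\infty}p_L(u)=\begin{cases}1,&u\in\operatorname{int}\mathcal W,\\0,&u\notin\mathcal W.\end{cases}$$

Theorem 1 says that, to leading order, no protocol improves on EF. This remains true if the protocol uses randomness or fails on 99% of the inputs. The constant in $O(\log L)$ depends on $F$, the dimensions and the weighting.

The region can be approximated from finitely many derivatives. Raising all weights to at least $1/k$ adds at most $m_i/k$ to the cost. Definition 1 then involves only derivatives of order below $k$ at one point.

The proof is in Appendix A. It encodes a large cell of a protocol by lattices of polynomials, and chooses lattices of nearly least energy. Convexity forces these lattices to stay nearly constant as the base point moves within the cell. Differentiating this property produces the weighting.

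Several ingredients are borrowed. Energy minimization follows Kempf [15]. Measuring volume by dimensions of jet spaces follows Mustață [16]. Lemma 4 is a relative of the convexity of log canonical thresholds in [17]. Differentiation at a very general point is a technique of [18], and the sampling in Lemma 2 is related to the determinant methods in [12].

## 4. WORKED EXAMPLES

The following statements are proved in Appendix B.

**Proposition 1 (MAX-VAR).** *Take a small neighborhood of an instance with $\lambda_K>\lambda_{K+1}$. Assume that each view has rank $N_i$ with $K<N_i<J-K$, and that all eigenvalues of each $G^\top P_iG$ lie in $(1/2,1)$.*

*(i) If the server holds no view, $\mathcal W$ is given by $u_i\ge K(J-K)$ for $i\ge1$.*

*(ii) If one node holds a view of rank $N$ and the server holds all the others (at least one), $\mathcal W$ is given by $u_0\ge0$, $u_1\ge K(J-K)$ and*
$$\frac{u_1-K(J-K)}{(N-K)(J-N-K)}+\frac{u_0}{K(J-2K)}\ge1.\tag{2}$$

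**Proposition 2 (Polynomial evaluation).** *Let a node hold $a\in\mathbb R^n$, let the server hold $y\in\mathbb R$, and let $F=\sum_{j=0}^{n-1}a_jy^j$. Then $\mathcal W$ is given by $u_0\ge0$ and $u_1\ge\sum_{j=0}^{n-1}(1-ju_0)_+$.*

Thus a region can have arbitrarily many corners.

**Proposition 3 (A fractional total rate).** *Let a node hold $(e,a,\xi)\in\mathbb R^2\times\mathbb R\times\mathbb R^2$, and let the server hold $(v,c)\in\mathbb R^2\times\mathbb R$. Write $\xi^\perp=(\xi_2,-\xi_1)$. For*
$$F=e+av+c\,\xi^\perp+(v^\top\xi)v,$$
*the minimum of $u_0+u_1$ over $\mathcal W$ is $9/2$.*

If the last term of $F$ is deleted, total rate $4$ suffices. Yet in suitable affine coordinates, the differences (1) for the two maps agree through second order. Mixed Hessians therefore do not determine the optimal rate.

## 5. CONCLUSION

We characterized the high-precision broadcast rate region of every analytic map at generic inputs, and showed that one-bit EF attains it. The result concerns fixed dimensions and does not cover worst-case inputs near singularities. It also leaves open the exact downlink costs when several nodes have private links. We do not know whether $\mathcal W$ is always a polyhedron.

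## APPENDIX A. PROOF OF THEOREM 1

We use the following published results. A fifth, the Bruhat–Tits inequality, is stated in Sec. A.2.

- **Remez inequality [19].** If $g$ has degree at most $k$ and $S$ is a measurable subset of a box $B\subset\mathbb R^m$, then $\sup_B|g|\le(4m|B|/|S|)^k\sup_S|g|$.
- **Yomdin–Gromov lemma [20].** A compact semialgebraic subset of $[-1,1]^a$ of dimension $m$ is the union of the images of at most $C$ maps from cubes of dimension at most $m$, whose derivatives up to order $r$ are bounded by one. Here $C$ depends only on $a$, $r$, and the number and degrees of the defining polynomials.
- **Semialgebraic selection [21].** If a semialgebraic system with parameter $\epsilon$ is solvable for a sequence $\epsilon\downarrow0$, it has a solution for all small $\epsilon>0$ given by convergent Puiseux series.
- **Chevalley's theorem [22, Thm. 13.1.3].** For a morphism $f$ of algebraic sets, the local fiber dimension $w\mapsto\dim_wf^{-1}(f(w))$ is upper semicontinuous.

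### A.1. Generic Points and Achievability

Nongeneric points lie in countably many zero sets of nonzero analytic functions, so they form a null set.

**Lemma 1.** *At a generic $x^\star$ there is a field $\mathbb G$ of real-analytic germs that contains the coordinates and the components of $F$, is closed under partial differentiation, and is mapped isomorphically onto $\mathbb R$ by evaluation at $x^\star$.*

*Proof.* Evaluation is injective on the $\mathbb Q$-algebra generated by the coordinates, $F$ and its derivatives. Its fraction field therefore consists of analytic germs and embeds in $\mathbb R$. Adjoin, as constant germs, a transcendence basis of $\mathbb R$ over the image. Evaluation remains injective.

Let $\mathbb G$ consist of the real-analytic germs that are algebraic over the resulting field. It is an integral domain algebraic over a field, hence a field. Each real number is a simple root of its minimal polynomial, so it lifts to $\mathbb G$ by the implicit function theorem. Implicit differentiation shows that $\mathbb G$ is closed under derivatives. ∎

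To *spread* a real number is to replace it by the germ in $\mathbb G$ with that value. Spreading preserves polynomial identities over $\mathbb Q$. It turns $x^\star$ into $z$ and $\partial^\alpha F(x^\star)$ into $\partial^\alpha F(z)$.

*Proof of Theorem 1(b).* Only finitely many monomials have weighted degree below one, so we may take the charts to be polynomial. Spread their coefficients. This gives weightings $\varphi_i(\cdot;z)$ for $z$ near $x^\star$. By Taylor's theorem, $|E(s;z)|\le C\epsilon$ when all $|s_{ij}|\le\epsilon^{w_{ij}}$, uniformly in $z$.

One update changes the residual $s$ to $\Phi(s,c;z)$, where $\Phi$ is analytic, $\Phi(s,0;z)=s$ and $\Phi(c,c;z)=0$. Hence $\partial_c\Phi(0,0;z)=-\mathrm{Id}$, and
$$|\Phi(s,c;z)-(s-c)|\le C_1|c|\,(|s|+|c|).\tag{3}$$

Step 1 ensures $|s|\le\omega_0=1/L$ using $O(\log L)$ bits. Put $r_{ij}=\lceil w_{ij}L\rceil$, and take $L$ so large that $\mu\le1/4$. While $|s|\le2/L$, the right side of (3) is at most $\mu\omega_r$ in round $r$. Thus a transmitted coordinate with $|s_{ij}|\le\omega_r$ has magnitude at most $\omega_r/2+\mu\omega_r=\omega_{r+1}$ after the update. Once its transmission ends, it drifts by at most
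$$\mu\sum_{r\ge r_{ij}}\omega_r\le\omega_{r_{ij}}.$$
By induction, $|s|\le2/L$ throughout. The estimate $z$ moves by $O(1/L)$ in total, so it stays where the charts are defined.

At the end, $|s_{ij}|\le2\omega_{r_{ij}}=O(L^{-1}2^{-w_{ij}L})$. The output error $|E(s;z)|$ is therefore $o(2^{-L})$. Party $i$ has sent $\sum_jr_{ij}+O(\log L)$ bits. ∎

### A.2. From Protocols to Certificates

Fix $k\ge1$, and let $T_z$ be the degree-$k$ Taylor polynomial of $F$ at $z$. Let $\mathcal P_i$ be the space of complex polynomials of degree at most $k$ in $y_i\in\mathbb C^{m_i}$. Write $\mathcal O=\mathbb C[[t]]$, and let $\operatorname{ord}$ denote the order in $t$.

A *lattice* is the $\mathcal O$-span of a basis of $\mathcal P_i((t))$. By the Smith normal form, any two lattices can be written as
$$\Lambda=\bigoplus_jt^{-n_j}g_j\mathcal O,\qquad\Lambda'=\bigoplus_jt^{-n'_j}g_j\mathcal O.\tag{4}$$
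By truncating and rescaling, we may assume $g_j\in\mathcal P_i[t]$ and $n_j,n_j'\ge0$. Put $d(\Lambda,\Lambda')^2=\sum_j(n_j-n_j')^2$. If the averages $(n_j+n_j')/2$ are integers, let $M$ be the lattice with those exponents. The **Bruhat–Tits inequality [23]** states that every lattice $\Lambda^\circ$ satisfies
$$d(\Lambda^\circ,M)^2\le\tfrac12d(\Lambda^\circ,\Lambda)^2+\tfrac12d(\Lambda^\circ,\Lambda')^2-\tfrac14d(\Lambda,\Lambda')^2.\tag{5}$$

The *hull* of a lattice is
$$H(\Lambda)=\{\gamma\in\mathcal O^{m_i}:g(\gamma)\in\mathcal O\text{ for all }g\in\Lambda\}.$$
For large $R$, it is defined by polynomial equations on $\gamma\bmod t^R$. Its components and their codimensions are taken in $(\mathcal O/t^R)^{m_i}$, and do not depend on $R$.

**Definition 2.** A *certificate* at $x^\star$, of level $q\in k\mathbb N$ and rate $u$, is a tuple of lattices $\Lambda_0,\dots,\Lambda_I$ such that:

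- **(C1)** $t^{-|\alpha|q/k}(y_i-x_i^\star)^\alpha\in\Lambda_i$ for all $|\alpha|\le k$.
- **(C2)** Each component of $T_{x^\star}$ lies in $t^q\Lambda_0\otimes\dots\otimes\Lambda_I+\mathcal P_0((t))$.
- **(C3)** Each $H(\Lambda_i)$ has an irreducible component of codimension at most $u_iq$.

An *anchor* is a tuple $(\gamma_i)$ with each $\gamma_i$ in such a component. The *energy* is $q^{-2}\sum_id(\mathcal P_i[[t]],\Lambda_i)^2$.

Here $t^q$ plays the role of the accuracy, and $\Lambda_i$ represents polynomials that are bounded on party $i$'s side of a cell. By (C1), every point of $H(\Lambda_i)$ is congruent to $x_i^\star$ modulo $t^{q/k}$.

**Lemma 2.** *Suppose that on some box, for infinitely many $L$, a protocol succeeds with probability at least $p>0$ while party $i$ sends at most $u_iL+o(L)$ bits. Let $\eta>0$. For all large $k$ and all sufficiently divisible $q$, every generic point has a certificate of level $q$ and rate $u+\eta\mathbf1$.*

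*Proof.* Take $k$ with $m_i/k<\eta/2$ for all $i$. Choose rationals $v_i\in(u_i+m_i/k,\,u_i+\eta/2)$ and $\beta>0$ with $m_i\beta\le\eta/2$. Put $\epsilon=2^{-L}$. Implied constants below do not depend on $L$.

*Step 1: large cells.* Fix the randomness so that the success probability is at least $p$. Let each party also announce its input to precision $\epsilon^{1/k}$, and let $U_i$ be its new bit budget. Each transcript corresponds to a cell $\prod_iA_i$ of diameter $O(\epsilon^{1/k})$.

Normalize the measure of each party's box to one. When the other inputs are fixed, the possible sets $A_i$ partition party $i$'s box into at most $2^{U_i}$ pieces. Thus $\mathbb E[1/|A_i|]\le2^{U_i}$.

Call a cell *good* if its success fraction is at least $p/2$ and $|A_i|\ge p2^{-U_i}/(4I+4)$ for all $i$. By Markov's inequality, good cells cover measure at least $p/4$. The points that lie in good cells for infinitely many $L$ also have measure at least $p/4$. Choose a generic such point $x^\star$, and consider its good cells.

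*Step 2: interpolation.* Let $d_i=\dim\mathcal P_i$, and draw $d_i+1$ independent uniform points from each $A_i$. By repeated use of Jensen's inequality, the protocol succeeds on the whole resulting grid with probability at least $(p/2)^{\prod(d_i+1)}$.

For each $i$, retain the $d_i$ points whose Vandermonde determinant is largest in modulus. It is nonzero almost surely. Let $\ell_{ij}$ be their Lagrange basis, and put
$$S_i=\{y\in A_i:\max_j|\ell_{ij}(y)|\le1\}.$$
By Cramer's rule, the omitted point lies in $S_i$. A union bound over its index gives $\Pr(|S_i|<\kappa|A_i|)\le(d_i+1)\kappa$. For a small constant $\kappa$, we can therefore fix a successful grid with $|S_i|\ge\kappa|A_i|$ for all $i$. In particular, $|S_i|/\epsilon^{v_i}\to\infty$.

On the grid, $T_{x^\star}$ is within $O(\epsilon)$ of the server's output, which depends only on $y_0$. Interpolation and the Remez inequality give:

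1. Each $\epsilon^{-|\alpha|/k}(y_i-x_i^\star)^\alpha$ has $O(1)$ coefficients in the basis $\ell_{ij}$.
2. For some polynomial $h(y_0)$ of degree at most $k$, the difference $T_{x^\star}-h$ has $O(\epsilon)$ coefficients in the product basis.
3. Each $\ell_{ij}$ has monomial coefficients $O(\epsilon^{-kv_i})$.

*Step 3: parametrization.* Fix an integer $r\ge k\max_iv_i/\beta$. Apply the Yomdin–Gromov lemma to the graph of $(\ell_{ij})_j$ over the set where $|y-x_i^\star|\le1$ and $\max_j|\ell_{ij}(y)|\le1$. This set contains $S_i$. Hence the $y$-part of one of the maps has Jacobian at least a constant times $|S_i|$ at some point. Its degree-$r$ Taylor polynomial $\pi_i$ at that point satisfies:

4. The coefficients of $\pi_i$ are $O(1)$, and so are those of $\ell_{ij}\circ\pi_i$ up to degree $r$. Also, $|\det D\pi_i(0)|\ge\epsilon^{v_i}$.

With the constants fixed, conditions 1–4 on the bases $\ell_{ij}$ and the polynomials $h,\pi_i$ are semialgebraic. Select a Puiseux solution, and put $\epsilon=t^q$ with $q$ sufficiently divisible. The lattices $\Lambda_i=\bigoplus_j\ell_{ij}\mathcal O$ satisfy (C1) and (C2).

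By 3, 4 and the choice of $r$, we have $\pi_i(t^{\beta q}s)\in H(\Lambda_i)$ for every $s\in\mathcal O^{m_i}$. Modulo $t^R$, the differential of this map at $s=0$ has corank at most $(v_i+m_i\beta)q$. This gives (C3).

*Step 4: other generic points.* The coordinates and derivative values at two generic points generate isomorphic countable fields. The isomorphism extends to an automorphism of $\mathbb C$. Applied to coefficients, it carries a certificate at one point to a certificate at the other. ∎

### A.3. Three Operations on Certificates

Call a certificate *split* if $\Lambda_i=\bigoplus_jt^{-n_{ij}}g_{ij}\mathcal O$ with $g_{ij}$ independent of $t$. Call it *real split* if the $g_{ij}$ can also be taken real.

**Lemma 3 (Splitting).** *Every certificate can be replaced by a split one of the same level, rate and energy. Every split certificate has $x^\star$ as an anchor and satisfies*
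$$(y_i-x_i^\star)^\alpha\in\operatorname{span}\{g_{ij}:n_{ij}\ge|\alpha|q/k\},\tag{6}$$
$$T_{x^\star}(y)-T_{x^\star}(y_0,x_1^\star,\dots,x_I^\star)\in\operatorname{span}\Big\{\prod_ig_{ij_i}:\sum_in_{ij_i}\ge q\Big\}.\tag{7}$$

*Proof.* By (C1), $\Lambda_i\supseteq\mathcal P_i[[t]]$. So $\Lambda_i=\bigoplus_jt^{-n_{ij}}g_{ij}(t)\mathcal O$, where $n_{ij}\ge0$ and the $g_{ij}(t)$ form a basis of $\mathcal P_i[[t]]$ that is polynomial in $t$. Replace $g_{ij}(t)$ by $g_{ij}(0)$. This preserves the energy and leaves a split certificate unchanged.

By (C1), the coefficient of $g_{ij}(t)$ in $(y_i-x_i^\star)^\alpha$ has order at least $|\alpha|q/k-n_{ij}$. Setting $t=0$ gives (6).

Let $\gamma$ be an anchor. Evaluating (C2) at $y_i=\gamma_i$ for $i\ge1$ and subtracting gives
$$T_{x^\star}(y)-T_{x^\star}(y_0,\gamma_1,\dots,\gamma_I)\in t^q\bigotimes_i\Lambda_i.$$
In the product basis, the coefficients of this polynomial lie in $\mathcal O$ and have orders at least $q-\sum_in_{ij_i}$. Setting $t=0$ gives (7). Thus the new lattices satisfy (C1) and (C2).

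Finally, consider the hulls defined by $g_{ij}(\lambda t)$ for $\lambda\in\mathbb C$. For $\lambda\ne0$, they are isomorphic to $H(\Lambda_i)$, with $\gamma_i$ corresponding to $\gamma_i(\lambda t)$. Chevalley's theorem at $\lambda=0$ gives (C3), with anchor $x^\star$. ∎

**Lemma 4 (Midpoints).** *Let two certificates of level $q$ have rates $u,u'$, energies $e,e'$ and a common anchor. Then there is a certificate of level $2q$, rate $(u+u')/2$ and energy at most*
$$\frac{e+e'}2-\frac1{4q^2}\sum_id(\Lambda_i,\Lambda_i')^2.$$

*Proof.* For each $i$, take a common basis (4). Substitute $t=\sigma^2$, and put
$$M_i=\bigoplus_j\sigma^{-n_j-n_j'}g_j\,\mathbb C[[\sigma]].$$
As in Lemma 3, both instances of (C2) hold with the same element $T_{x^\star}(y_0,\gamma_1,\dots,\gamma_I)$ of $\mathcal P_0((t))$, where $\gamma$ is the common anchor. In the common bases, (C1) and (C2) are then lower bounds on orders of coefficients, and these bounds are affine in the exponents. Adding the two bounds proves (C1) and (C2) for the $M_i$. The energy bound follows from (5).

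For (C3), take $R$ large, let $\tau\in\mathbb C$, and substitute $t=\sigma(\sigma-\tau)$ instead. Consider the polynomials $\zeta\in\mathbb C[\sigma]^{m_i}$ of degree below $2R$ such that
$$g_j(\zeta)\equiv0\pmod{\sigma^{n_j}(\sigma-\tau)^{n_j'}}\quad\text{for all }j.$$
These are polynomial equations in $(\tau,\zeta)$. At $\tau=0$ they define $H(M_i)$. For $\tau\neq0$, the function $t$ is a local coordinate at both $\sigma=0$ and $\sigma=\tau$. By the Chinese remainder theorem, the solution set is then isomorphic to $H(\Lambda_i)\times H(\Lambda_i')$.

Truncate $\gamma_i$ modulo $t^R$. Then $\zeta=\gamma_i(\sigma(\sigma-\tau))$ is a solution for every $\tau$. For $\tau\ne0$ it corresponds to $(\gamma_i,\gamma_i)$, where the local codimension is at most $(u_i+u_i')q$. Chevalley's theorem gives the same bound at $\tau=0$. ∎

In particular, **every certificate can be made real split without changing its rate or raising its energy.** First split it, and then take the midpoint with its complex conjugate. Let $V^a=\operatorname{span}\{g_j:n_j\ge a\}$. Two flags have a common adapted basis, so the midpoint is split, with flag $\sum_{a+b=n}V^a\cap\overline{V^b}$. This flag is invariant under conjugation and hence has a real adapted basis.

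**Lemma 5 (Moving the anchor).** *Take a real split certificate at a generic $x^\star$, and let $g_{ij}(\cdot;z)$ be obtained by spreading coefficients. For any complex formal arc $z(t)\equiv x^\star\pmod{t^{q/k}}$, the lattices*
$$\Lambda_i[z]=\bigoplus_jt^{-n_{ij}}g_{ij}(\cdot;z(t))\,\mathcal O$$
*form a certificate at $x^\star$ of the same level, rate and energy, with anchor $z(t)$.*

*Proof.* The $g_{ij}(\cdot;z(t))$ form a basis of $\mathcal P_i[[t]]$, so the energy is unchanged.

Spreading (6) and (7) gives (C1) and (C2) with $z(t)$ in place of $x^\star$. The binomial theorem then gives (C1) itself. The coefficient of $(y-z(t))^\alpha$ in $T_{z(t)}-T_{x^\star}$ is $\partial^\alpha(F-T_{x^\star})(z(t))/\alpha!$, which has order at least $(k-|\alpha|)q/k$. This difference therefore lies in $t^q\bigotimes_i\Lambda_i[z]$, proving (C2).

For (C3), fix $i$ and work modulo $t^R$. Let $D=\dim H(\Lambda_i)$, and let $\Bbbk$ be the field generated by $x^\star$ and the coefficients of the $g_{ij}$. Choose $\gamma^\star\in H(\Lambda_i)$ whose coefficients have transcendence degree $D$ over $\Bbbk$. Select a transcendence basis $\theta^\star\in\mathbb C^D$ from these coefficients greedily, in order of increasing power of $t$.

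Spread $\Bbbk$, send $\theta^\star$ to a vector of variables $\theta$, and lift the remaining finite algebraic extension by the implicit function theorem. This gives $\gamma(t;z,\theta)$, holomorphic near $(x^\star,\theta^\star)$, with
$$\gamma(0;z,\theta)=z_i,\qquad g_{ij}(\gamma;z)\equiv0\pmod{t^{n_{ij}}}.$$
Consequently,
$$\Gamma(\lambda,\theta)=\gamma(\lambda t;z(t),\theta)\in H(\Lambda_i[z])\quad\text{for all }\lambda\in\mathbb C.$$

By the greedy choice, the $t^r$ coefficient of $\gamma$ depends only on the entries of $\theta$ selected at orders at most $r$. Those selected at order $r$ appear among its coordinates. So $\partial_\theta\Gamma(1,\theta^\star)$ has a unit triangular $D\times D$ submatrix.

The image of a connected complex manifold in an algebraic set lies in one irreducible component. For $\Gamma$, that component has dimension at least $D$ and contains $\Gamma(0,\theta)=z_i(t)$. ∎

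### A.4. From Certificates to Weightings

**Lemma 6.** *If a generic $x^\star$ has a certificate of rate $u$, then $u\in\mathcal W(x^\star)$.*

*Proof.* Fix $\delta>0$. Consider all certificates at $x^\star$ with this $k$ and $u$, at all levels. Choose a real split one whose energy is within $\delta^2/4$ of the infimum, and let $q$ be its level. Fix a party $i$, and write $g_j,n_j$ for $g_{ij},n_{ij}$.

*Step 1: the lattice is nearly constant along its hull.* Let $A$ be a component of $H(\Lambda_i)$ of codimension at most $u_iq$. For $\gamma\in A$, let $z(t)$ be $x^\star$ with its $i$th block replaced by $\gamma$. By Lemmas 3 and 5, $z(t)$ is an anchor of both $\Lambda$ and $\Lambda[z]$, and their energies agree. The energy of their midpoint cannot fall below the infimum. Lemma 4 therefore gives
$$d(\Lambda_i,\Lambda_i[z])\le\delta q.$$
Write $g_j(\cdot;z)=\sum_lB_{jl}(z)\,g_l(\cdot;x^\star)$. The last inequality implies that, for every $\gamma\in A$,
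$$\operatorname{ord}B_{jl}(z(t))\ge n_j-n_l-\delta q,\qquad\operatorname{ord}(B^{-1})_{jl}(z(t))\ge n_j-n_l-\delta q.\tag{8}$$

*Step 2: the weights.* Let $\mathrm d$ denote differentiation in $z_i$, and put $\chi=(\mathrm dB)B^{-1}$. Then
$$\mathrm dg_j(\cdot;z)=\sum_l\chi_{jl}\,g_l(\cdot;z).\tag{9}$$
This identity shows that the one-forms $\chi_{jl}$ have coefficients in $\mathbb G$.

Label $\chi_{jl}$ by $n_j-n_l$, and label the coordinate one-forms by $0$. From all these forms, select a basis $\vartheta_1,\dots,\vartheta_{m_i}$ over $\mathbb G$ greedily, in order of decreasing label. Let its labels be $b_r\ge0$. Every $\chi_{jl}$ is then a $\mathbb G$-combination of those $\vartheta_r$ with $b_r\ge n_j-n_l$. Nonzero elements of $\mathbb G$ do not vanish at $x^\star$, so the $\vartheta_r$ form a coframe near $x^\star$.

Let $v$ be a tangent vector to $A$ at a smooth point. The first bound in (8) says that certain polynomial functions vanish on $A$. Hence the same bound holds for $\mathrm dB_{jl}[v]$. With the second bound in (8), this gives
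$$\operatorname{ord}\vartheta_r(z(t))[v]\ge b_r-2\delta q\quad\text{for all }r.$$
The matrix of the forms $\vartheta_r(z(t))$ is invertible over $\mathcal O$. The tangent space therefore has codimension at least $\sum_r(b_r-2\delta q)$. With $w_{ir}=b_r/q+\delta$, we obtain
$$\sum_rw_{ir}\le u_i+3m_i\delta.\tag{10}$$

*Step 3: the charts.* Let $\xi_r$ be the vector fields in the $z_i$ directions that are dual to the $\vartheta_r$. Solve
$$\dot z(\tau)=\sum_rs_r\xi_r(z(\tau)),\qquad z(0)=x^\star,$$
and put $\varphi_i(s)=z_i(1)$. This is a real-analytic local diffeomorphism.

Suppose $|s_r|\le\epsilon^{w_{ir}}$ for all $r$. Along the path, $\chi_{jl}[\dot z]=O(\epsilon^{(n_j-n_l)/q})$. By (9), the functions
$$f_j(\tau)=\epsilon^{-n_j/q}\,g_j(\varphi_i(s);z(\tau))$$
solve a linear differential system with $O(1)$ coefficients.

If $n_j>0$, then $g_j(x_i^\star)=0$, because $x^\star$ is an anchor. Spreading gives $g_j(z_i;z)=0$, so $f_j(1)=0$. If $n_j=0$, then $f_j(1)=O(1)$. Grönwall's inequality gives $f_j(0)=O(1)$ for all $j$, that is,
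$$g_{ij}(\varphi_i(s))=O(\epsilon^{n_{ij}/q}).$$

Carry out this construction for every party. By (6), $\varphi_i(s_i)-x_i^\star=O(\epsilon^{1/k})$, so replacing $F$ by $T_{x^\star}$ in (1) changes $E$ by $O(\epsilon)$. By (7), $E(s)=O(\epsilon)$. We have thus found a weighting that satisfies (10). Let $\delta\to0$. ∎

### A.5. Completion of the Proof

*Part (a).* A weighting at one generic point gives a protocol by (b). Lemmas 2 and 6 then place its cost in $\mathcal W(x^\star)$ for every generic $x^\star$. So these sets coincide.

Given two costs, Lemma 2 supplies certificates with common $k$ and $q$, at rates larger by an arbitrarily small $\eta$. After splitting, they share the anchor $x^\star$. By Lemmas 4 and 6, the midpoint of the two costs lies in $\mathcal W$. Since $\mathcal W$ is closed and upward closed, it is convex.

*Part (c).* If $p_L(u)$ does not tend to zero, Lemmas 2 and 6 give $u\in\mathcal W$.

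If $u\in\operatorname{int}\mathcal W$, every generic point has a weighting whose cost is strictly below $u$ in each coordinate. Finitely many of the neighborhoods from (b) cover a compact set of probability arbitrarily close to one. For inputs in that set, the parties select a suitable neighborhood by announcing their inputs to a fixed precision, which takes $O(1)$ bits. They then run Algorithm 1. ∎

## APPENDIX B. PROOFS FOR SECTION 4

Below, *small* weights are positive weights that are sent to zero.

**Proof of Proposition 1.** Fix a view $V$ of dimension $N$, with projector $P$. Let $A$ and $B$ be the ranges of $PG$ and $(\mathrm{Id}-P)G$. Both have dimension $K$. Nearby views are graphs of linear maps $Z:V\to V^\perp$. Put $n=N-K$, $m=J-N-K$, and
$$\mathcal Z=\{Z:ZA=0,\ Z^\top B=0\},\qquad\dim\mathcal Z=nm.$$
The graph of any $Z\in\mathcal Z$ contains $A$ and is orthogonal to $B$, so it leaves $PG$ unchanged. By the eigengap, sufficiently short moves of this kind leave $F$ unchanged, even when all views move at once.

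We claim that $\mathcal Z$ is exactly the kernel of $D_VF$. Let $G_\perp$ complete $G$ to an orthogonal matrix. Put $C=G^\top PG$ and $Y=G_\perp^\top PG$, so that $C-C^2=Y^\top Y$. If a variation $\dot P$ gives $\dot F=0$, then $\dot Y=0$, with $G$ held fixed. Hence $\dot C=C\dot C+\dot CC$. Since $C\succ\frac12\mathrm{Id}$, this forces $\dot C=0$. Thus $\dot PG=0$, which means $Z\in\mathcal Z$.

It follows that $D_VF$ has rank $K(J-K)$, so it maps onto the tangent space of the Grassmannian. At least $K(J-K)$ weights of each node must therefore be at least one. Small weights on $\mathcal Z$ and weight one on a complement attain this bound. This proves (i).

For (ii), the map from the server's views to $(A,B)$ is a submersion onto a manifold of dimension $K(n+m)=K(J-2K)$. Indeed, the server can move $GG^\top$ in every direction, and rotations of $V$ and $V^\perp$ act transitively on the pairs $(A,B)$.

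Give weight one to the components of this map and to a complement of $\mathcal Z$, and give small weights to all other coordinates. Then $E$ vanishes whenever the weight-one coordinates vanish. This yields the corner $(u_0,u_1)=(K(J-2K),K(J-K))$. Weight one on the whole view yields the corner $(0,N(J-N))$. Convexity gives the segment between them.

Conversely, take a weighting and $\lambda\in(0,1)$. The node's coordinate vectors of weight at most $\lambda$ span a subspace $\mathcal Z'\subseteq\mathcal Z$. The server's coordinate vectors of weight below $1-\lambda$ induce a space $\mathcal T$ of tangent motions $(\dot A,\dot B)$. The mixed derivatives of $F$ vanish on these pairs of vectors. So each $Z\in\mathcal Z'$ stays in the kernel of the constant-rank map $D_VF$ to first order, which means $Z\dot A=0$ and $Z^\top\dot B=0$.

Let the ranges of all these $\dot A$ span $a$ dimensions, and those of all these $\dot B$ span $b$ dimensions. Then
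$$\frac{\dim\mathcal Z'}{nm}+\frac{\dim\mathcal T}{K(n+m)}\le\Big(1-\frac an\Big)\Big(1-\frac bm\Big)+\frac{a+b}{n+m}\le1.$$
The node has $K(J-K)+nm-\dim\mathcal Z'$ weights above $\lambda$. The server has at least $K(n+m)-\dim\mathcal T$ weights that are at least $1-\lambda$. Integrating over $\lambda$ gives (2). ∎

**Proof of Proposition 2.** Let the server's weight be $w$. The first $n$ Taylor coefficients of $D_aF$ in the server's coordinate are independent linear forms. The first $j+1$ of them must vanish on all node coordinate vectors of weight below $1-jw$. Hence at least $j+1$ node weights are at least $1-jw$, which gives the lower bound.

To attain it, use as node coordinates the Taylor coefficients, at the server's base point, of the change in the polynomial. Give the $j$th one weight $1-jw$ if this is positive, and a small weight otherwise. ∎

**Proof of Proposition 3.** We use the identity
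$$(\delta^\top\xi)v=(v^\top\xi)\delta+(v_1\delta_2-v_2\delta_1)\xi^\perp.$$
At any base point, it gives centered affine coordinates $(e,a,\xi)$ for the node and $(\delta,c)$ for the server in which
$$E=e+a\delta+c\,\xi^\perp+(\delta^\top\xi)\delta.$$
Give $e$ and $c$ weight one, give $a$ and $\delta$ weight $1/2$, and give $\xi$ small weights. The total tends to $9/2$. If the last term of $F$ is deleted, the same form holds without its last term. Weight one on $e,a,c$ and small weights elsewhere then give total $4$.

For the lower bound, take any weighting, with cost $(u_0,u_1)$. The *order* of a function of the server's variables is the least weighted degree of its monomials. Three functions with independent differentials have orders summing to at most $u_0$, since some term of their Jacobian determinant is nonzero.

As $(e,a,\xi)$ varies, $E$ ranges over a five-dimensional space of functions of $(\delta,c)$. Its elements of positive order form the subspace $\mathcal E_3=\{e=0\}$. Choose a flag $\mathcal E_1\subset\mathcal E_2\subset\mathcal E_3$ adapted to order, with $\dim\mathcal E_j=j$ and successive orders $o_1\ge o_2\ge o_3$. A node coordinate vector of weight $w$ gives an element of order at least $1-w$. Hence
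$$u_1\ge2+\sum_{j=1}^3(1-o_j)_+.$$

There are two cases.

- Suppose $\mathcal E_2\ne\{e=0,a=0\}$. Then the differentials of the components of its elements span all three directions. A generator of $\mathcal E_1$ has a component with nonzero differential. Thus $u_0\ge o_1+2o_2$.
- Suppose $\mathcal E_2=\{e=0,a=0\}$. Then a generator of $\mathcal E_1$ has a component whose differential is a nonzero multiple of $\mathrm dc$. The function $\delta_1^2$ is a component of an element of $\mathcal E_2$, so $\delta_1$ has order at least $o_2/2$. The function $\delta_2$ is a component of an element of $\mathcal E_3$, so it has order at least $o_3$.

In both cases $u_0\ge o_1+o_2/2+o_3$. Adding the two bounds gives $u_0+u_1\ge2+1+\frac12+1=\frac92$. ∎
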